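\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\first}{\mathsf{first}}
\newcommand{\last}{\mathsf{last}}

\title{Ride Sharing with Unlimited Capacity:\\ Linear Time on Trees with a Fixed Number of Leaves,\\ Near-Linear Time on Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One vehicle of unlimited capacity has to serve $h$ distinct transportation requests in an undirected graph with $n$ nodes and nonnegative edge costs. We seek a cheapest ride between two prescribed nodes. Fanelli and Greco solved this problem in $O(h\log h+n)$ time on paths and in $O(m^2(h\log h+n))$ time on cycles, where $m$ is the number of terminal nodes. We give a deterministic $2^{O(\ell\log\ell)}(n+h)$ algorithm for trees with $\ell$ leaves. Its running time is linear on paths and for every fixed $\ell$. On cycles we obtain $O(n+h+\min\{h,m\log m\}\log m)$ time. On subdivisions of an arbitrary multigraph with $k$ edges, we show that the problem is solvable in $n^{O(k)}$ time and is $\mathbf{W[1]}$-hard with parameter $k$. Unless $\mathbf{P}=\mathbf{NP}$, a minor-closed class of graphs is tractable exactly when it excludes some star.
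\end{abstract}

\section{Introduction}

In a pickup and delivery problem, a vehicle moves through a network and carries objects from their origins to their destinations. Such problems are hard on general networks, and so a long line of research looks for exact algorithms on paths, cycles and trees (see Section~\ref{sec:related}).

We study the version with a single vehicle of unlimited capacity, prescribed initial and final positions, and no time constraints. Let $n$ be the number of nodes and $h$ the number of distinct requests. Let $m\le\min\{n,2h+2\}$ be the number of nodes that are endpoints of a request or of the ride. The best bounds we know of are due to Fanelli and Greco~\cite{FG}. Their main theorem gives an optimal ride on a path in $O(h\log h+n)$ time. They handle a cycle by solving $O(m^2)$ path instances, and they prove $\mathbf{NP}$-hardness on trees of maximum degree~3.

These results leave open whether cycles really need the extra factor $m^2$. They also say nothing about networks with few junctions, even three paths glued at one node, because the hard trees have many leaves. We settle both points. All our algorithms are deterministic, and arithmetic on costs is counted at unit cost, as in~\cite{FG}.

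\begin{itemize}
\item[$\blacktriangleright$] On \emph{trees} with $\ell$ leaves, an optimal ride can be found in $2^{O(\ell\log\ell)}(n+h)$ time (Theorem~\ref{thm:tree}). For paths this removes the logarithmic factor from the main theorem of~\cite{FG}. The same optimal bound $O(n+h)$ holds for every fixed $\ell\geq 3$, where we know of no earlier polynomial algorithm.

\item[$\blacktriangleright$] On \emph{cycles}, $O(n+h+\min\{h,m\log m\}\log m)$ time suffices (Theorem~\ref{thm:cycle}). This saves the whole factor $m^2$, so cycles are solved within the bound previously known for paths. The time is linear whenever $n+h=\Omega(m\log^2m)$.

\item[$\blacktriangleright$] On subdivisions of any multigraph with $k$ edges, the problem is solvable in $n^{O(k)}$ time (Theorem~\ref{thm:xp}). In contrast with trees, it is $\mathbf{W[1]}$-hard with parameter $k$, and the Exponential Time Hypothesis (ETH) rules out time $f(k)\,n^{o(k/\log k)}$ (Theorem~\ref{thm:hard}). We also obtain a dichotomy for minor-closed classes (Corollary~\ref{cor:minor}).
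\end{itemize}

Section~\ref{sec:prelim} fixes the model and treats general topologies. Sections~\ref{sec:trees} and~\ref{sec:cycles} contain the algorithms for trees and cycles, and use only the definitions of Section~\ref{sec:framework}. Earlier work is reviewed in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} lists open questions.

\section{Ride Sharing Scenarios}\label{sec:prelim}

\subsection{Formal Framework}\label{sec:framework}

We use the model of~\cite{FG}. Let $G=(V,E,w)$ be a connected undirected graph with nonnegative rational edge costs. A \emph{ride} $\pi$ is a walk in $G$. Its cost $w(\pi)$ counts each edge as often as it is traversed. A \emph{request} is a pair $(s,t)$ of nodes, its source and its target. A ride \emph{satisfies} $(s,t)$ if it visits both nodes and its first visit to $s$ is no later than its last visit to $t$.

A \emph{scenario} is a tuple $\R=\langle G,(s_0,t_0),\C\rangle$, where $\C$ is a set of requests. A ride is \emph{feasible} if it goes from $s_0$ to $t_0$ and satisfies all requests, and \emph{optimal} if it is a feasible ride of least cost. The \emph{terminals} are $s_0$, $t_0$ and the endpoints of the requests. Throughout, $n=|V|$, $h=|\C|$, and $m$ is the number of terminals.

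If $G$ is a subdivision of a multigraph with $k$ edges (loops allowed), we say that $G$ has $k$ \emph{segments}. The nodes of the multigraph are the \emph{key} nodes, the segments are its subdivided edges, and the other nodes are \emph{inner} nodes of their segments. In a tree, $z_1\mapsto z_2\mapsto\dots\mapsto z_r$ is the ride that joins consecutive listed nodes by simple paths.

We work on a RAM with words of logarithmic length, where adding, subtracting or comparing costs takes unit time. Logarithms are binary, and $[N]=\{1,\dots,N\}$.

\subsection{Complexity Results for General Topologies}

The nodes a ride has already visited form a connected set, and so do the nodes it has yet to visit. This gives a polynomial algorithm for every fixed topology.

\begin{theorem}\label{thm:xp}
On graphs with $k$ segments, an optimal ride can be computed in $n^{O(k)}$ time.
\end{theorem}
\begin{proof}
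A connected set of nodes either consists of consecutive inner nodes of one segment, or meets the inner nodes of each segment in the union of a prefix and a suffix. So there are at most $n^2+2^{k+1}(n+1)^{2k}$ connected sets, and they can be listed in $n^{O(k)}$ time.

Form a digraph on the triples $(A,B,v)$, where $A$ and $B$ are connected sets containing $v$. There is an arc of cost $w(\{v,v'\})$ from $(A,B,v)$ to $(A',B',v')$ if
\[
\{v,v'\}\in E,\quad A'=A\cup\{v'\},\quad B=B'\cup\{v\},\quad\text{and each $(s,t)\in\C$ has $s\in A$ or $t\in B'$.}
\]
Consider the walks that start at some $(\{s_0\},B,s_0)$ with $B$ containing all terminals, and end at some $(A,\{t_0\},t_0)$. Their third coordinates form a ride. At each step, $A$ and $B$ are exactly the node sets of the corresponding prefix and suffix of this ride. A ride visiting $s$ and $t$ violates $(s,t)$ if and only if one of its edge traversals comes after the last visit to $t$ and before the first visit to $s$. The last condition on arcs excludes precisely this. Hence these walks correspond to the feasible rides, and a shortest path computation solves the problem.
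\end{proof}

\begin{corollary}\label{cor:minor}
Computing an optimal ride on the connected graphs of a minor-closed class takes polynomial time if the class excludes some star, and is $\mathbf{NP}$-hard otherwise.
\end{corollary}
\begin{proof}
In the hard instances of~\cite[Theorem~3]{FG}, the graph is a tree in which only the edges at the leaves have nonzero cost. Contracting the other edges gives $\mathbf{NP}$-hardness on stars.

Now let $G$ be connected with no $K_{1,r}$ minor, where $r\ge3$. Its degrees are below $r$, and its spanning trees have fewer than $r$ leaves. If $r^3$ nodes had degree at least~3, we could greedily choose $r$ of them at pairwise distance at least~3. Their stars would be disjoint and would extend to a spanning tree with more than $r$ leaves. So $G$ has $O(r^4)$ segments, and Theorem~\ref{thm:xp} applies.
\end{proof}

The exponent in Theorem~\ref{thm:xp} is unlikely to be much improved.

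\begin{theorem}\label{thm:hard}
Deciding whether there is a feasible ride within a given budget is $\mathbf{W[1]}$-hard when parameterized by the number $k$ of segments, even for maximum degree~4. Under ETH, it cannot be done in time $f(k)\,n^{o(k/\log k)}$ for any function $f$.
\end{theorem}
\begin{proof}
In \textsc{Partitioned Subgraph Isomorphism} we are given a graph $H$ with $\kappa$ edges and no isolated vertices, and a host graph with one vertex class for each vertex of $H$. We must choose one vertex per class so that the choices for adjacent vertices of $H$ are adjacent. This problem is $\mathbf{W[1]}$-hard with parameter $\kappa$, already for complete $H$~\cite{FHRV}. Under ETH it has no $f(\kappa)N^{o(\kappa/\log\kappa)}$ algorithm, where $N$ is the size of the host graph~\cite{Marx}.

\smallskip\noindent\emph{A system of inequalities.}
Number the vertices of each class by distinct elements of $[N]$. For each edge $\varepsilon$ of $H$, index the host edges between its two classes by $[N]$, with repetitions if needed. (If there are none, the answer is no.) Form an acyclic digraph with arcs $\varepsilon\to(\varepsilon,z)\to z$ for every edge $\varepsilon$ of $H$ and each of its ends $z$. It has $\gamma=\Theta(\kappa)$ vertices. Let $\varphi_{(\varepsilon,z)}:[N]\to[N]$ map the index of a host edge to the number of its end in class $z$, and let $\varphi_\varepsilon$ and $\varphi_z$ be the identity. The answer is yes exactly when there are $x_i,y_i\in[N]$, for the vertices $i$ of the digraph, that satisfy with equality all of
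\begin{equation}\label{eq:system}
x_i\le\varphi_i(y_i)\ \text{ for each $i$},\qquad x_i\le y_j\ \text{ for each arc $i\to j$}.
\end{equation}
The total slack in~\eqref{eq:system} is $\sum_i(f_i(x_i)+g_i(y_i))$, where $f_i(x)=-(1+\mathrm{outdeg}(i))\,x$ and $g_i(y)=\varphi_i(y)+\mathrm{indeg}(i)\,y$. Let $D$ be the largest absolute value of these functions, and put $W=2\gamma D+1$.

\smallskip\noindent\emph{The scenario.}
For each $i$ take a path $P_i$ with left end $u_i$ and right end $v_i$. From left to right its edges are $a_1,c_1,\dots,a_N,c_N,b_1,\dots,b_N$, with
\[
w(a_y)=2W-g_i(y),\qquad w(c_y)=2W,\qquad w(b_x)=3W-f_i(x).
\]
For all $x,y\in[N]$, call the following subpaths \emph{special}: the single edge $a_y$, the single edge $b_x$, the subpath $a_yc_y$, and the subpath $c_y\cdots b_{\varphi_i(y)}$. Add a request from the right end to the left end of each special subpath. For each arc $i\to j$ and each $p\in[N-1]$, add a \emph{link} request from the right end of $b_p$ in $P_i$ to the left end of $a_{p+1}$ in $P_j$. Put $\Lambda=\sum_i(3w(P_i)-14W)>0$.

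Next, fix a sequence of $3\gamma$ \emph{sessions}, each with an entry and an exit. The \emph{early} sessions come first, one from $v_i$ to $v_i$ for each $i$. They are followed by the \emph{middle} sessions, from $u_i$ to $v_i$, ordered so that $j$ precedes $i$ whenever $i\to j$. The \emph{late} sessions, from $u_i$ to $u_i$, come last. Let $s_0$ be the first entry and $t_0$ the last exit. Join each exit to the next entry by a \emph{handle}, a new path of three edges, each of cost $\Lambda+1$. List the inner nodes of all handles in this order, and add a request from each to the next. The graph has $4\gamma-1$ segments and maximum degree at most~4. The budget is $3(3\gamma-1)(\Lambda+1)+\Lambda$.

\smallskip\noindent\emph{From a ride to a solution.}
Take a feasible ride within the budget. The three edges of a handle are traversed with the same parity, and both inner nodes are visited. So either each edge is traversed once, or there are at least four traversals in the handle. The budget forces the first case for all handles, and the requests then force their order and direction. Hence the ride performs the sessions in order, each inside its own path, at total cost at most $\Lambda$.

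Each edge of $P_i$ is traversed an odd number of times. Let $F_i$ be the set of those traversed once. The cost in $P_i$ is at least $3w(P_i)-2w(F_i)$, so
\begin{equation}\label{eq:gain}
\textstyle\sum_i w(F_i)\ge7\gamma W.
\end{equation}
The edges of $F_i$ are used only in the middle session, and only rightwards. Nodes between the first and the last edge of $F_i$ are therefore visited only in that session. It follows that a special subpath meeting $F_i$ contains the first or the last edge of $F_i$, as otherwise its request is violated.

Suppose an edge of $F_i$ is neither first nor last. By the single-edge subpaths it is some $c_y$. By the subpath $a_yc_y$, the first edge of $F_i$ is $a_y$. This determines $y$, so $|F_i|=3$, and the last edge lies in $c_y\cdots b_{\varphi_i(y)}$. Thus either $F_i=\{a_{y_i},c_{y_i},b_{x_i}\}$ with $x_i\le\varphi_i(y_i)$, or $w(F_i)\le6W+2D$. Since always $w(F_i)\le7W+2D$, inequality~\eqref{eq:gain} forces the first alternative for every $i$. It then says that $\sum_i(f_i(x_i)+g_i(y_i))\le0$.

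Suppose that $i\to j$ and $y_j<x_i$, and consider the link with $p=y_j$. Its source is first visited in the middle session of $i$. Its target is last visited in the middle session of $j$, which is earlier. This is impossible. So~\eqref{eq:system} holds, and its total slack is zero.

\smallskip\noindent\emph{From a solution to a ride.}
Let~\eqref{eq:system} hold with equality, and write $x=x_i$ and $y=y_i$. The early session in $P_i$ goes to the right end of $b_x$ and back. The middle session goes to the left end of $b_x$, back to the right end of $c_y$, and on to $v_i$. The late session goes to the left end of $a_y$ and back. Then $a_y,c_y,b_x$ are traversed once and the other edges of $P_i$ three times, so the budget is met.

The request of a special subpath is satisfied if its source is visited early or its target late. Every other special subpath lies strictly between $a_y$ and $b_x$. It avoids $c_y$, because the only special subpath that starts with $c_y$ ends with $b_x$. So the middle session satisfies its request. Finally, a link for $i\to j$ has its source visited early if $p\ge x_i$, and its target visited late if $p<x_i=y_j$.
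\end{proof}

\section{Optimal Rides on Trees}\label{sec:trees}

In this section we prove our main result.

\begin{theorem}\label{thm:tree}
If $G$ is a tree with at most $\ell\ge2$ leaves, an optimal ride and its cost can be computed in $2^{O(\ell\log\ell)}(n+h)$ time. In particular, $O(n+h)$ time suffices on paths.
\end{theorem}

We first split the scenario into parts where each edge must be used in both directions. In such a part, some optimal ride is described by a short sequence of key nodes and $O(\ell)$ integers. For each sequence, we optimize these integers in linear time.

\subsection{Reduced Scenarios}

Repeatedly delete leaves that are not terminals, which does not change the optimum. Every feasible ride now visits all nodes, so we may add the request $(v,v)$ for each node $v$.

Call the path from $s_0$ to $t_0$ the \emph{spine}. A spine edge is \emph{free} if no request has its source on the $t_0$ side of the edge and its target on the $s_0$ side. A scenario is \emph{reduced} if it contains all requests $(v,v)$ and has no free edge. In a reduced scenario, \emph{every feasible ride traverses every edge in both directions}. Indeed, an edge off the spine separates $s_0$ and $t_0$ from a node that must be visited. A spine edge is traversed forwards to reach $t_0$, and backwards to satisfy some request.

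Deleting the free edges leaves trees $T_1,\dots,T_r$, in order along the spine. Let $\R_j$ be the scenario on $T_j$ whose ride goes from the first to the last spine node of $T_j$, with the requests that have both ends in $T_j$.

\begin{lemma}\label{lem:split}
The scenarios $\R_j$ are reduced and can be built in $O(n+h)$ time. Joining optimal rides for $\R_1,\dots,\R_r$ by the free edges gives an optimal ride for $\R$.
\end{lemma}
\begin{proof}
The path from the source of a request to its target uses all its spine edges in the same direction. If this direction is backwards, the path contains no free edge and lies in one $T_j$. Hence each $\R_j$ is reduced. To find the free edges, map every node to its nearest spine node, and count the backward requests over each spine edge by prefix sums.

The joined ride is feasible, because it visits all nodes and requests between different trees go forwards. Conversely, take a feasible ride for $\R$. Replace each node by its nearest node in $T_j$, and suppress consecutive repetitions. The result is feasible for $\R_j$ and costs exactly what the original ride spends in $T_j$. The original ride also traverses every free edge. So it costs at least as much as the joined ride.
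\end{proof}

\subsection{Canonical Rides}

Fix a reduced scenario on a tree with at least two nodes and at most $\ell$ leaves. Let the set $K$ of key nodes consist of $s_0$, $t_0$ and the nodes of degree other than~2. Then $|K|\le2\ell$, and there are $|K|-1$ segments. For a segment $S$, let $n_S$ be its number of inner nodes, $u_S$ its end on the side of $s_0$, and $v_S$ its end on the side of $t_0$. Off the spine, $u_S=v_S$.

\begin{definition}
A \emph{skeleton} is a ride $\sigma=z_1\mapsto\dots\mapsto z_r$ with $z_1=s_0$, $z_r=t_0$, $\{z_1,\dots,z_r\}=K$ and $r\le2|K|$. Given integers $p_S,q_S\in\{0,\dots,n_S\}$, the \emph{canonical ride} $\sigma(p,q)$ is obtained by inserting two round trips for each segment $S$:
\begin{itemize}
\item at the first visit of $\sigma$ to $u_S$, a \emph{pickup trip} going $p_S$ edges into $S$ and back;
\item at the last visit of $\sigma$ to $v_S$, a \emph{delivery trip} going $q_S$ edges into $S$ and back.
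\end{itemize}
Trips inserted at the same visit are made in a fixed order, pickup trips first.
\end{definition}

\begin{theorem}\label{thm:canonical}
Every reduced scenario has an optimal ride that is canonical.
\end{theorem}
\begin{proof}
Cut a ride at each visit to a key node. Each part lies in one segment. It is a \emph{crossing} if its ends differ, and a \emph{loop} otherwise. The \emph{depth} of a loop is the number of inner nodes it reaches. Let $\pi$ be an optimal ride with as few crossings as possible. It crosses every segment.

\smallskip\noindent\emph{Construction.}
The loops in $S$ before its first crossing start at $u_S$. Let $p_S$ be their largest depth. The loops in $S$ after its last crossing start at $v_S$. Let $q_S$ be their largest depth. An empty maximum is~0.

If $S$ is crossed exactly once, we enlarge $p_S$. Number the nodes of $S$ by $0,\dots,n_S+1$ from $u_S$ to $v_S$, and let $Z_S$ be the set of edges traversed backwards during the crossing. While $\{p_S,p_S+1\}\in Z_S$, increase $p_S$. The last edge of $S$ is not in $Z_S$, so $p_S\le n_S$ still holds. In the end, the edge $\{p_S,p_S+1\}$ is traversed backwards neither before nor during the crossing. As the scenario is reduced, a later loop uses it. Hence
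\begin{equation}\label{eq:overlap}
n_S+1-q_S\le p_S .
\end{equation}

Let $\sigma$ arise from $\pi$ by deleting all loops and replacing each crossing by a simple path. Let $\pi'$ arise from $\sigma$ by inserting the trips given by $p$ and $q$, as in the definition. The deleted loops pay for the trips before enlargement. Straightening the crossing of $S$ saves at least $2w(Z_S)$, which pays for the enlargement. So $w(\pi')\le w(\pi)$.

\smallskip\noindent\emph{Feasibility.}
Divide both rides into the same alternating sequence of \emph{phases}. A phase is either a \emph{stay} at a key node, with the loops or trips made there, or the interior of a crossing. Let $\first(v)$ and $\last(v)$ be the first and last phase in which $\pi$ visits $v$, and define $\first'$ and $\last'$ likewise for $\pi'$.

For key nodes the two rides give the same values. An inner node of $S$ is first visited by $\pi$ either in the first crossing of $S$, which $\pi'$ retains, or in an earlier loop. In the latter case it lies on the pickup trip, made in the first stay at $u_S$. Thus $\first'\le\first$, and symmetrically $\last'\ge\last$. For a request $(s,t)$ we get
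\[
\first'(s)\le\first(s)\le\last(t)\le\last'(t).
\]
If some inequality is strict, $\pi'$ satisfies the request. So assume all four phases coincide.

Suppose this phase is a stay at $z$. Then $s$ is $z$ or lies on a pickup trip of the stay, since delivery trips reach only nodes visited in an earlier phase. Likewise $t$ is $z$ or lies on a delivery trip. The order of the trips ensures that the request is satisfied.

Suppose the phase is a crossing of $S$. It is both the first and the last crossing of $S$, so the numbering above applies. If $s\le t$, the straight crossing satisfies the request. If $s>t$, all edges between $t$ and $s$ are in $Z_S$, because $\pi$ satisfies the request within this phase. Now $s$ is not on the pickup trip and $t$ is not on the delivery trip. With~\eqref{eq:overlap}, this gives $t\le n_S-q_S<p_S<s$. Then $\{p_S,p_S+1\}\in Z_S$, contrary to the choice of $p_S$. So $\pi'$ is feasible, and hence optimal.

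\smallskip\noindent\emph{The ride $\sigma$ is a skeleton.}
Suppose $\sigma$ reverses direction at a stay at $z$ that is neither the first nor the last stay at $z$. It then enters and leaves $z$ through the same segment $S$. In a tree, the first crossing of a segment leads to a node not visited before, and the last crossing leaves a node never visited again. So $S$ is also crossed before and after these two crossings. No trip is inserted at this stay. Deleting the two crossings from $\pi'$ therefore preserves feasibility, and gives an optimal ride with fewer crossings than $\pi$, a contradiction.

Thus $\sigma$ reverses only at first and last stays, of which there are at most $2|K|$. Between consecutive ones it follows a simple path.
\end{proof}

\subsection{Optimizing the Trips}

A \emph{threshold problem} has $d\ge2$ variables $x_i\in D_i=\{0,\dots,n_i\}$, a table of costs $c_i:D_i\to\mathbb{Q}$ for each variable, and \emph{clauses} $(x_i\ge a)\vee(x_j\ge b)$ with $i\ne j$. The task is to minimize $\sum_ic_i(x_i)$ subject to the clauses, or to report infeasibility. We allow the unattainable threshold $n_i+1$, so a clause may also express a single inequality or the constant false.

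\begin{lemma}\label{lem:clauses}
For a given skeleton $\sigma$, finding a cheapest feasible ride $\sigma(p,q)$ reduces in $O(\ell n+h)$ time to a threshold problem with at most $4\ell$ variables, at most $2h$ clauses, and domains of total size $O(n)$.
\end{lemma}
\begin{proof}
The variables are the $p_S$ and $q_S$, and the cost of a value is the cost of the corresponding trip. Consider a request $(s,t)$. If $s$ is the $a$-th inner node of $S$ from $u_S$ and $p_S\ge a$, then $s$ is first visited on the pickup trip of $S$. Otherwise its first visit is the one made by $\sigma$. Similarly, the last visit to $t$ depends on at most one condition $q_{S'}\ge b$.

Every $\sigma(p,q)$ is a subsequence of the ride in which all trips have full depth. That ride has length $O(\ell n)$, and one scan of it locates these candidate visits for all nodes. We can then compute in constant time the truth table that says whether $(s,t)$ is satisfied, as a function of the two conditions. This function is monotone. Hence it is a constant, one of the conditions, their conjunction, or their disjunction. Two clauses suffice in each case.
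\end{proof}

The next proof uses dynamic programming over connected sets along a sequence of merges, a scheme due to Guillemot and Marx~\cite{GM} and developed by Bonnet et al.~\cite{TW}. For threshold problems, suitable merges can be found directly.

\begin{theorem}\label{thm:threshold}
A threshold problem with $d$ variables, $c$ clauses and $N=\sum_i|D_i|$ can be solved in $O(c)+2^{O(d\log d)}N$ time.
\end{theorem}
\begin{proof}
For $i<j$, call $(x,y)\in D_i\times D_j$ \emph{allowed} if it satisfies all clauses on $x_i,x_j$. This holds exactly when $y\ge\theta_{ij}(x)$, where $\theta_{ij}(x)$ is the largest $b$ in a clause $(x_i\ge a)\vee(x_j\ge b)$ with $a>x$, or~0 if there is none. Suffix maxima give all tables $\theta_{ij}$ in $O(c+dN)$ time.

A pair of intervals $X\subseteq D_i$, $Y\subseteq D_j$ is \emph{good} if all of $X\times Y$ is allowed, \emph{bad} if none of it is, and \emph{mixed} otherwise. The allowed set is closed upwards, so two corners of $X\times Y$ decide the type.

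\smallskip\noindent\emph{Staircases.}
Define a lattice path $\Gamma_{ij}$ starting at $(0,n_j)$. From $(x,y)$ it moves to $(x,y-1)$ if $(x,y)$ is allowed, and to $(x+1,y)$ otherwise, until it leaves $D_i\times D_j$. We claim that it meets every mixed rectangle $X\times Y$. Suppose it misses $X\times Y$, and consider the step in which it leaves the region $x\le\max X$, $y\ge\min Y$. If this step increases $x$, it starts at a disallowed point $(\max X,y)$ with $y>\max Y$, and the pair is bad. Otherwise it starts at an allowed point $(x,\min Y)$ with $x<\min X$, and the pair is good.

\smallskip\noindent\emph{Merging.}
We maintain a partition of each domain into intervals called \emph{blocks}, initially singletons. Let $B_i$ be the number of blocks of $D_i$, and let $B=\sum_iB_i$. Two blocks $X\subseteq D_i$ and $Y\subseteq D_j$ are \emph{neighbors} if $\Gamma_{ij}$ meets $X\times Y$. Since $\Gamma_{ij}$ is monotone, it creates at most $B_i+B_j$ pairs of neighbors. So there are fewer than $dB$ such pairs, and fewer than $B/8$ blocks have more than $16d$ neighbors.

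While $B\ge2d$, perform the following round. In each domain, group the blocks into consecutive pairs, leaving at most one over. Merge each pair whose two blocks both have at most $16d$ neighbors. There are at least $(B-d)/2\ge B/4$ pairs, so at least $B/8$ merges occur. The values of $B$ over all rounds therefore sum to at most $8N$. Keeping the pairs of neighbors in order along each $\Gamma_{ij}$, a round takes $O(dB)$ time.

A newly merged block has at most $32d$ neighbors, and merging other blocks cannot increase this number. Mixed pairs are neighbors, and a singleton is mixed with at most one block of each other domain. Hence the \emph{mixed graph}, whose vertices are the blocks and whose edges are the mixed pairs, always has maximum degree at most $32d$.

\smallskip\noindent\emph{Dynamic programming.}
A \emph{box} is a set of blocks from distinct domains. Its \emph{value} is the least cost of choosing one element in each of its blocks so that all chosen pairs are allowed, or $\infty$ if this is impossible. We store the value and a minimizer for each box that is connected in the mixed graph. A connected box is spanned by a walk of at most $2d$ steps from any of its blocks. So each block lies in $2^{O(d\log d)}$ connected boxes, which we enumerate and keep in a list at that block.

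From these lists, any box can be evaluated in $2^{O(d\log d)}$ time. If it contains a bad pair, its value is $\infty$. Otherwise all pairs between different components of the box are good, and its value is the sum of the values of its components.

Initially there are no mixed pairs, and the stored values are the given costs. After a round, the value of a connected box is the minimum over the at most $2^d$ boxes of the previous partition into which it splits. Each round thus takes $2^{O(d\log d)}B$ time. When $B<2d$, we evaluate the at most $(2d)^d$ boxes that have a block in every domain, and return the best.
\end{proof}

\subsection{The Algorithm and Its Running Time}

\begin{algorithm}[h]
\KwIn{A scenario $\R$ on a tree}
\KwOut{An optimal ride for $\R$}
Prune the tree and build the reduced scenarios $\R_1,\dots,\R_r$\;
\ForEach{$\R_j$ with more than one node}{
  \ForEach{skeleton $\sigma$ of $\R_j$}{
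    Solve the threshold problem of Lemma~\ref{lem:clauses} by Theorem~\ref{thm:threshold}\;
  }
  Keep the cheapest feasible canonical ride found for $\R_j$\;
}
\Return these rides and the one-node parts, joined by the free edges\;
\caption{\textsc{RideOnTree}}\label{alg:tree}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Algorithm~\ref{alg:tree} is correct by Lemma~\ref{lem:split}, Theorem~\ref{thm:canonical} and Lemma~\ref{lem:clauses}. Each $T_j$ has at most $\ell$ leaves, so $\R_j$ has at most $(2\ell+1)^{4\ell}$ skeletons. Each skeleton takes time $2^{O(\ell\log\ell)}$ times the size of $\R_j$. These sizes sum to $O(n+h)$, and the output has length $O(\ell n)$.
\end{proof}

\section{Optimal Rides on Cycles}\label{sec:cycles}

Let $G$ be a cycle of total cost $L$. We assume $m\ge2$, as otherwise the vehicle need not move. Following~\cite{FG}, we unroll the cycle. We then express the optimum through explicit formulas, and optimize each formula over all ranges of the unrolled ride in one sweep.

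\subsection{From Cycles to Windows}

Number the terminals $0,\dots,m-1$ around the cycle, with $s_0=0$. A ride lifts to the infinite path that covers the cycle. Number the copies of the terminals on this path by the integers, so that $i$ is a copy of terminal $i\bmod m$. Let $x_i$ be the signed distance from $0$ to $i$. Thus $x_{i+m}=x_i+L$. Turning at a nonterminal is never useful, so we regard rides as walks on $\mathbb{Z}$ from $0$ to some $\tau\equiv t_0\pmod m$, where the edge $[i,i+1]$ costs $x_{i+1}-x_i$. Reflecting a walk corresponds to numbering the cycle in the other orientation.

For a request $(s,t)$ with $s\ne t$, its \emph{spans} are the intervals $[l,r]$ with $l\equiv t$, $r\equiv s\pmod m$ and $0<r-l<m$. A walk \emph{serves} $[l,r]$ if it visits $r$ and later $l$. A span is \emph{critical} for $[\alpha,\beta]$ if
\[
\beta-m<l<r<\alpha+m .
\]
The set of nodes visited by a feasible walk, its \emph{range}, is an interval $[\alpha,\beta]$ with $\beta-\alpha\ge m-1$. Such an interval contains all its critical spans. The next lemma restates the observation of~\cite{FG} that only terminals with a single copy in the range matter.

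\begin{lemma}\label{lem:critical}
Let a walk from $0$ to $\tau\equiv t_0$ have range $[\alpha,\beta]$ with $\beta-\alpha\ge m-1$, and let it visit $\alpha$ before some visit to $\beta$. It is feasible if and only if it serves all critical spans.
\end{lemma}
\begin{proof}
All terminals are visited. Take a request $(s,t)$ with $s\neq t$. Let $r$ be the least copy of $s$ with $r\ge\alpha$, and let $[l,r]$ be the span of this request ending there. If $l+m\le\beta$, the passage from $\alpha$ to $\beta$ visits $r$ and then $l+m$, so the request is satisfied. In this case none of its spans is critical. If $l+m>\beta$, then $[l,r]$ is its only critical span, and $r$ and $l$ are the only copies of $s$ and $t$ in the range. The request is then satisfied exactly when $[l,r]$ is served.
\end{proof}

We use three types of \emph{candidate} walks.

\paragraph{Type I.} This is the walk $0\mapsto t_0+2m$. It makes two full turns, so it is feasible. Its cost is $2L+x_{t_0}$.

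\paragraph{Type II.} Choose $\tau\in\{t_0,t_0+m\}$ and $[\alpha,\beta]\supseteq[0,\tau]$ with $m-1\le\beta-\alpha\le2m-1$. Choose a nonempty set $F$ of edges of $[0,\tau]$, none of which lies in a critical span. Let $e_1<\dots<e_j$ be their left ends. The walk begins with $0\mapsto e_1\mapsto\alpha$. For $i=2,\dots,j$, it goes to $e_i$ and back to $e_{i-1}+1$. It ends by going to $\beta$, to $e_j+1$, and to $\tau$. Each interval into which $F$ cuts $[\alpha,\beta]$ is swept from right to left, so the walk is feasible by Lemma~\ref{lem:critical}. Its cost is
\begin{equation}\label{eq:II}
2(x_\beta-x_\alpha)+x_\tau-2w(F).
\end{equation}

\paragraph{Type III.} Choose $\tau\in\{t_0-m,t_0\}$ and an interval $[\alpha,\beta]$ containing $0$ and $\tau$, with $\beta-\alpha=m-1$. Choose $M\ge0$ and $\mu\le\tau$ with $M<\mu+m$, such that each span $[l,r]\subseteq[\alpha,\beta]$ has $r\le M$ or $l\ge\mu$. The walk is $0\mapsto M\mapsto\alpha\mapsto\beta\mapsto\mu\mapsto\tau$. To check feasibility, let $r$ and $l$ be the copies in $[\alpha,\beta]$ of the source and target of a request. If $r\le l$, the part $\alpha\mapsto\beta$ satisfies it. Otherwise $M\mapsto\alpha$ or $\beta\mapsto\mu$ does. The cost is
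\begin{equation}\label{eq:III}
2(x_\beta-x_\alpha)+x_\tau+2(x_M-x_\mu).
\end{equation}

\begin{theorem}\label{thm:types}
For one of the two orientations of the cycle, some candidate is optimal.
\end{theorem}
\begin{proof}
Let $\pi$ be an optimal walk with range $[\alpha,\beta]$ and final node $\tau$. The edges between $0$ and $\tau$ are traversed an odd number of times. The other edges of the range are traversed a positive even number of times.

\smallskip\noindent\emph{Case 1: some edge is traversed exactly once.}
Then $\tau\neq0$, and by reflection we may take $\tau>0$. If $\tau\ge2m$, then $w(\pi)\ge x_\tau\ge2L+x_{t_0}$, and type~I is optimal. So let $\tau\in\{t_0,t_0+m\}$, and let $F$ be the set of edges traversed once. They lie in $[0,\tau]$ and are traversed rightwards. Hence $\alpha$ is visited before $\beta$, and by Lemma~\ref{lem:critical} no edge of $F$ lies in a critical span. Counting traversals shows that $w(\pi)$ is at least~\eqref{eq:II}.

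If $\beta-\alpha\le2m-1$, these data define a candidate of type~II. Otherwise shrink $[\alpha,\beta]$ to an interval with $\beta-\alpha=2m-1$ that still contains $[0,\tau]$. The new interval has no critical span, and~\eqref{eq:II} has not increased. Either way, a candidate of type~II is optimal.

\smallskip\noindent\emph{Case 2: no edge is traversed exactly once, and $\beta-\alpha\ge m$.}
By reflection let $\tau\ge0$. Then $w(\pi)\ge2(x_\beta-x_\alpha)+x_\tau\ge2L+x_{t_0}$, so type~I is optimal.

\smallskip\noindent\emph{Case 3: no edge is traversed exactly once, and $\beta-\alpha=m-1$.}
By reflection, $\pi$ splits into walks $\pi_1$ from $0$ to $\alpha$, $\pi_2$ from $\alpha$ to $\beta$, and $\pi_3$ from $\beta$ to $\tau$. Since $|\tau|<m$, we have $\tau\in\{t_0-m,t_0\}$. Let $M$ be the maximum of $\pi_1$, let $\mu$ be the minimum of $\pi_3$, and let $Z$ be the set of edges that $\pi_2$ traverses leftwards. While $[M,M+1]\in Z$, increase $M$. Since $w(\pi_2)\ge x_\beta-x_\alpha+2w(Z)$, the cost of $\pi$ is at least~\eqref{eq:III}. Also $M\le\beta<\alpha+m\le\mu+m$.

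Suppose a span $[l,r]\subseteq[\alpha,\beta]$ has $r>M$ and $l<\mu$. It is critical, so $\pi$ serves it. As $\pi_1$ avoids $r$ and $\pi_3$ avoids $l$, it is served by $\pi_2$, and all its edges are in $Z$. The edge $[M,M+1]$ lies in the range, so $\pi$ traverses it leftwards. Only $\pi_3$ can do so, whence $\mu\le M$. But then $l<M<r$ and $[M,M+1]\in Z$, a contradiction. So these data define an optimal candidate of type~III.
\end{proof}

We optimize types II and III through a common \emph{window problem}. Its input consists of a path on the nodes $0,\dots,N$, a set $\mathcal I$ of intervals $[l,r]$ of the path with $l<r$, and an integer $\Delta\ge1$. It also includes values $f(a)$ and $g(b)$ for nodes and $\omega(e)$ for edges, all in $\mathbb{Q}\cup\{-\infty\}$. An edge of the path is \emph{exposed} for $(a,b)$ if it lies in no $[l,r]\in\mathcal I$ with $a<l<r<b$. The task is to maximize
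\[
f(a)+g(b)+\sum_{e\in F}\omega(e)
\]
over all $a,b$ with $1\le b-a\le\Delta$ and all nonempty sets $F$ of edges exposed for $(a,b)$. In the \emph{single-edge version}, we require $|F|=1$.

\begin{lemma}\label{lem:towindow}
For each $\tau$, finding a cheapest candidate of type~II is a window problem with $N=3m$ and $|\mathcal I|\le3h$. The same holds for type~III and the single-edge version.
\end{lemma}
\begin{proof}
We use the path $[-m,2m]$, which becomes $[0,N]$ after a shift. Put $f(a)=-x_a$, $g(b)=x_b$ and $\omega(e)=w(e)$ on the ranges given below, and $-\infty$ elsewhere.

For type~II, substitute $a=\beta-m$ and $b=\alpha+m$. The conditions become $a\ge\tau-m$, $b\le m$, $e\subseteq[0,\tau]$ and $1\le b-a\le\Delta=m+1$. Let $\mathcal I$ consist of the spans inside the path. An edge is exposed exactly when it lies in no critical span. Formula~\eqref{eq:II} equals
\begin{equation}\label{eq:common}
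4L+x_\tau-2\bigl(x_b-x_a+w(F)\bigr).
\end{equation}

For type~III, substitute $a=M$, $b=\mu+m$ and $e=[\beta,\beta+1]$. The conditions become $a\ge0$, $b\le\tau+m$, $a<b$ and $e\subseteq[\max\{0,\tau\},\min\{0,\tau\}+m]$. Put $\Delta=3m$. Let $\mathcal I$ consist of the intervals $[r,l+m]$ inside the path, where $[l,r]$ ranges over the spans. A span lies in $[\alpha,\beta]$ exactly when $e\subseteq[r,l+m]$. It has $r>M$ and $l<\mu$ exactly when $a<r<l+m<b$. So the condition on spans says that $e$ is exposed. Since $x_\beta-x_\alpha=L-w(e)$, formula~\eqref{eq:III} equals~\eqref{eq:common} with $F=\{e\}$.

In both cases, the optimum is $-\infty$ exactly when there is no candidate.
\end{proof}

\subsection{Solving the Window Problem}

\begin{theorem}\label{thm:window}
Both versions of the window problem can be solved in time
\[
O\bigl(|\mathcal I|+(N+\min\{|\mathcal I|,N\log N\})\log N\bigr).
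\]
\end{theorem}
\begin{proof}
\emph{Discarding intervals.}
Let the \emph{level} of $[l,r]$ be the most significant bit in which $l$ and $r$ differ. Discard $[l,r]$ if $\mathcal I$ contains shorter intervals $[l,r']$ and $[l',r]$ of the same level. Both contain the edge of $[l,r]$ at which that bit changes, so their union is $[l,r]$. By induction on length, every discarded interval is a union of surviving subintervals. Hence exposure is unchanged. Each survivor is the shortest of its level at one of its ends, so $O(N\log N)$ intervals survive. Tables indexed by end and level find them in $O(|\mathcal I|+N\log N)$ time. It remains to solve the problem in $O((N+|\mathcal I|)\log N)$ time.

\smallskip\noindent\emph{Matrix form.}
Name each edge by its left end. All matrix products below are in the $(\max,+)$ semiring. Put
\[
A_e=\begin{pmatrix}0&\omega(e)\\-\infty&\lambda_e\end{pmatrix},
\]
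where $\lambda_e=0$ in the single-edge version and $\lambda_e=\max\{0,\omega(e)\}$ otherwise. The upper right entry of the ordered product over the exposed edges is the best value of $\sum_{e\in F}\omega(e)$. Edges outside $[a,b]$ are always exposed. We compute in $O(N)$ time all vectors
\[
\phi_a=(f(a),-\infty)\,A_0\cdots A_{a-1},\qquad \psi_b=A_b\cdots A_{N-1}\,(-\infty,g(b))^{\mathsf T}.
\]
The best value for $(a,b)$ is then $\phi_a\bigl(\prod_e A_e\bigr)\psi_b$, with $e$ ranging over the exposed edges with $a\le e<b$.

\smallskip\noindent\emph{The sweep.}
For $b=1,\dots,N$, we keep the integers from $\max\{0,b-\Delta\}$ to $b-1$, in order, as the leaves of a binary tree whose internal nodes have two children. For leaves $a\le e$, say that $a$ \emph{sees} $e$ if $e$ is exposed for $(a,b)$. Moving from $b$ to $b+1$ takes three steps:
\begin{enumerate}
\item For each $[l,b]\in\mathcal I$ such that $l-1$ is a leaf, perform $\textsc{Cut}(l)$. Afterwards no $a<l$ sees any $e\ge l$, and all other pairs are unaffected.
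\item Append the leaf $b$, which all leaves see.
\item If there are more than $\Delta$ leaves, remove the first.
\end{enumerate}

Some tree nodes are \emph{marked}. Counting a node among its own ancestors, we maintain the following invariant for leaves $a\le e$:
\begin{center}
$a$ sees $e$ if and only if every marked ancestor of $e$ is an ancestor of $a$.
\end{center}
Each node $v$ stores a matrix $P(v)$ and a row vector $Q(v)$. The matrix is the product of the $A_e$ over the leaves $e$ below $v$ with no mark on the path from $e$ to $v$, ends included. The vector is the entrywise maximum, over leaves $a$ below $v$, of $\phi_a$ times the product of the $A_e$ over the leaves $e$ below $v$ that $a$ sees. If $v$ has left child $y$ and right child $z$, the invariant gives
\[
Q(v)=\max\{Q(y)P(z),\,Q(z)\}.
\]
Also, $P(v)$ is the identity if $v$ is marked, and $P(y)P(z)$ otherwise. So creating or marking a root takes constant time. The optimum for the current $b$ is $Q(\mathrm{root})\,\psi_b$. Storing a maximizer with each entry of $Q$ gives the best pair $(a,b)$, from which we recover $F$ in $O(N+|\mathcal I|)$ time by prefix sums.

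To append, put the old tree and a new unmarked leaf below a new unmarked root.

For $\textsc{Cut}(l)$, delete all proper ancestors of the leaf $l$. The remaining subtrees, called \emph{pieces}, form a left list, containing the leaves smaller than $l$, and a right list, containing the other leaves. Order each list towards the cut, so that the leaf $l$ is last in the right list. The left pieces below any deleted marked node form a suffix of the left list. Divide the left list into \emph{blocks} at the beginnings of these suffixes, and treat the right list as one block. Preserving the order of the leaves, join each block into one tree and mark its root. Then join the left blocks into a left tree, and put the left and right trees below a new root. No other new node is marked.

This maintains the invariant. For $a<l\le e$, the marked root of the right tree hides $e$ from $a$. For $l\le a\le e$, every deleted or newly marked ancestor of $e$ is an ancestor of $a$, so nothing changes. For $a\le e<l$, a deleted mark hid $e$ from $a$ exactly when they are in different blocks, and the new marks have the same effect. To remove the first leaf, cut at the second leaf and keep only the right tree.

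\smallskip\noindent\emph{Amortized cost.}
We now specify how the pieces are joined. Let $|v|$ be the number of leaves below $v$. We use the potential $\Phi=\sum_v\log|v|$ of Sleator and Tarjan~\cite{ST}. For a list $T_1,\dots,T_k$ ordered towards the cut, put $S_i=|T_i|+\dots+|T_k|$, $S_{k+1}=0$ and $\Psi=\sum_{i=1}^k\log S_i$. Each piece $T_i$ other than the leaf $l$ had its own deleted parent, of size at least $S_i$. The leaf $l$ contributes~0 to $\Psi$. So, just after the deletion, $\Phi$ plus the values $\Psi$ of the two lists is at most the old potential.

A \emph{pass} divides a list into consecutive groups, and replaces each group $T_i,\dots,T_j$ by the tree $T_i\circ(T_{i+1}\circ(\cdots\circ T_j))$. Here $\circ$ joins two trees under a new root, in the order of their leaves. The new nodes have sizes $S_p-S_{j+1}$ for $i\le p<j$, and the terms $\log S_{i+1},\dots,\log S_j$ leave $\Psi$. So the group changes $\Phi+\Psi$ by at most $\log(S_i/S_j)$. If $j>i$ and $S_{j+1}\ge S_i/2$, the change is at most $\log(S_i/S_j)-1$. The terms $\log(S_i/S_j)$ sum to at most $\log N$, and at most $\log N+1$ groups have $S_{j+1}<S_i/2$. Hence a pass with $u$ groups of size at least two changes $\Phi+\Psi$ by at most $2\log N+1-u$.

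We apply four passes to a nonempty list of $k$ pieces in $c$ blocks. The first joins consecutive pairs within each block, leaving at most one piece per block unpaired. The second joins each block into one tree. The third joins consecutive pairs of these trees, and the fourth joins everything. The first and third passes together form at least $(k-c)/2+(c-1)/2=(k-1)/2$ pairs.

Since $\Psi\ge0$ at the end, a cut with $k'$ pieces in total changes $\Phi$ by at most $O(\log N)-k'/2$. It takes $O(k')$ time. Appending raises $\Phi$ by at most $\log N$. As $\Phi$ starts at~0 and is never negative, the sweep takes $O((N+|\mathcal I|)\log N)$ time.
\end{proof}

\subsection{Putting the Pieces Together}

\begin{theorem}\label{thm:cycle}
If $G$ is a cycle, an optimal ride and its cost can be computed in time
\[
O\bigl(n+h+\min\{h,\,m\log m\}\log m\bigr).
\]
\end{theorem}
\begin{proof}
Number the terminals and compute their positions in $O(n+h)$ time. For each orientation, take the candidate of type~I and solve the four window problems of Lemma~\ref{lem:towindow}. Return the cheapest candidate found. All candidates are feasible, so it is optimal by Theorem~\ref{thm:types}. It stays within a constant number of turns of the cycle and uses each edge of the unrolled path at most five times. Hence it can be written out in $O(n)$ time. The bound follows from Theorem~\ref{thm:window} and $m\le2h+2$.
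\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Vehicles of Bounded Capacity.}
With unit capacity, the problem is polynomial on paths and cycles~\cite{AK}. On trees it is $\mathbf{NP}$-hard if objects cannot be dropped on the way~\cite{FrG}. Without drops, capacity two is already hard on paths~\cite{Guan}. De Paepe et al.~\cite{dP} classify many further variants. Chen, Shi and Xu~\cite{CSX} show that the unit-capacity problem without drops is fixed-parameter tractable in the cycle rank plus the number of branch vertices, and hence in the number of segments. By Theorem~\ref{thm:hard}, no such result holds for unlimited capacity unless $\mathbf{FPT}=\mathbf{W[1]}$.

\paragraph{Vehicles of Unlimited Capacity.}
The closest work is that of Fanelli and Greco~\cite{FG}, compared with ours in Table~\ref{tab:summary}. We build on several of their ideas. Splitting at free edges extends their merging of overlapping backward requests. Our canonical rides, and the shapes of types II and III, are modeled on their canonical rides for paths. The unrolling of the cycle and the content of Lemma~\ref{lem:critical} are also theirs.

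\begin{table}[h]
\centering\small
\begin{tabular}{|l||c|c|}
\hline
& Fanelli and Greco~\cite{FG} & this paper\\
\hline\hline
paths & $O(h\log h+n)$ & $O(n+h)$\\
cycles & $O(m^2(h\log h+n))$ & $O(n+h+\min\{h,m\log m\}\log m)$\\
trees with $\ell$ leaves & $\mathbf{NP}$-hard for unbounded $\ell$ & $2^{O(\ell\log\ell)}(n+h)$\\
graphs with $k$ segments & $\mathbf{NP}$-hard for unbounded $k$ & $n^{O(k)}$, and $\mathbf{W[1]}$-hard\\
\hline
\end{tabular}
\caption{Results for one vehicle of unlimited capacity.}\label{tab:summary}
\end{table}

\paragraph{Algorithmic Techniques.}
Theorem~\ref{thm:xp} is in the spirit of the dynamic program of Psaraftis~\cite{Ps}, which records the status of every request. The dynamic program in Theorem~\ref{thm:threshold} follows the method used for permutation patterns~\cite{GM} and for weighted problems on graphs of bounded twin-width~\cite{TW}. The restructuring in Theorem~\ref{thm:window} adapts the pairing steps and the potential of splay trees~\cite{ST} and pairing heaps~\cite{FSST}, so that prescribed blocks become subtrees.

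\section{Conclusion}\label{sec:conclusion}

Ride sharing with one vehicle of unlimited capacity takes linear time on trees with a fixed number of leaves, near-linear time on cycles, and polynomial time on every fixed topology. Two questions remain. We do not know whether cycles can always be handled in $O(n+h)$ time; a linear algorithm for the window problem would suffice. Nor do we know whether the factor $2^{O(\ell\log\ell)}$ for trees, whose constants we have not optimized, can be lowered to $2^{O(\ell)}$.

\end{document}
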